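\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Xt}{\tilde{\bm X}}
\newcommand{\Rt}{\tilde{\bm R}}
\newcommand{\bmer}{\bm b_{merge}}
\newcommand{\bens}{\bm b_{ens}}
\newcommand{\sbar}{\overline{\sigma^2}}

\title{Merging versus Ensembling, One Noise Variable at a Time:\\
A Short Proof of the Transition Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst with several training studies can fit one model to their union or
average models fitted to each. For ridge regression under a mixed effects
model, Guan, Parmigiani and Patil found explicit levels of heterogeneity below
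which merging predicts better and above which ensembling does. We give a short
proof of their theorem, with the same thresholds and no added assumptions. The
difference between the two squared prediction errors is a quadratic polynomial
in uncorrelated scalar variables. Its mean depends only on its constant term
and the coefficients of its squares, and these can be read off by varying one
variable at a time. No covariance matrix is computed, no trace identity is
used, and the mean squared prediction error of neither learner is evaluated.
The argument also covers arbitrary linear learners and correlated random
effects.
\end{abstract}

\section{Introduction}

The relationship between predictors and an outcome often changes from one study
to the next. When a prediction model is trained on several studies, the best
way to use them depends on the size of this change.

One option is merging, in which a single learner is fitted to all of the
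observations. Another is multi-study ensembling, in which each study has its
own learner and the predictions are averaged. \citet{patil2018} found
empirically that heterogeneity favors ensembling. \citet{guan2019} explained
this for ridge regression by representing heterogeneity through random effects.
Their main theorem gives a transition interval between the two regimes, which
reduces to a point when the random effects have equal variances. To prove it,
they derive the covariance matrices of the predictions, decompose the error of
each learner into bias, variance and irreducible error, rearrange the resulting
traces, and subtract.

\citet{shyr2022} extended the theorem to boosting with linear learners, with
thresholds again built from the bias and variance terms of the two learners.
\citet{ram2021,ram2026} treated a different model, in which the distribution of
the predictors varies across studies. In econometrics, the equally weighted
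least squares ensemble is the mean group estimator of \citet{pesaran1995}, and
\citet{pesaran2026} compare it with a pooled estimator by computing and
subtracting the two covariance matrices.

In this paper, we prove the theorem of \citet{guan2019} by subtracting before
taking any expectation. We regard the difference of the two losses as a
polynomial in the individual random effects and residual errors. Unlike the
outcomes, these variables are uncorrelated, so each can be examined with all of
the others set to zero. The matrix entries in the theorem then appear directly
as the leading coefficients of quadratics in one variable. The whole proof is
Appendix~A.1, and it relies on no outside result.

\section{Problem Definition}

\subsection{General Notation}

Our notation follows \citet{guan2019} where possible. We write $\bm I_N$ for
the identity matrix of order $N$ and $(\bm M)_{ij}$ for an entry of $\bm M$.
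For a vector or a matrix, $\|\cdot\|^2$ is the sum of the squared entries. All
design matrices are treated as fixed.

\subsection{Data Generating Model}

Studies $k=1,\dots,K$ are used for training and study $k=0$ for testing. Study
$k$ has $N_k$ individuals, predictor matrix
$\bm X_k\in\mathbb R^{N_k\times P}$, random effects design matrix
$\bm Z_k\in\mathbb R^{N_k\times Q}$, and outcomes
\begin{equation}\label{model}
\bm Y_k=\bm f(\bm X_k)+\bm Z_k\bm\gamma_k+\bm\epsilon_k ,
\end{equation}
where the mean function $\bm f$ is unrestricted. We call the entries
$\gamma_{jk}$ of $\bm\gamma_k$ and $\epsilon_{ik}$ of $\bm\epsilon_k$, for
$k=0,\dots,K$, the \emph{noise variables}. Their variances are
$\var(\gamma_{jk})=\sigma_j^2\ge0$ and
$\var(\epsilon_{ik})=\sigma_\epsilon^2$, and
\begin{equation}\label{noise}
E[\xi]=0,\qquad E[\xi\xi']=0\qquad
\text{for all distinct noise variables }\xi,\xi'.
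\end{equation}
This is no more than \citet{guan2019} require. They take random effects to be
independent of residual errors and test data to be independent of training
data, and they treat the training studies as uncorrelated when they add
covariances over $k$. Heterogeneity is measured by $\sbar=\tr(\bm G)/P$, where
$\bm G=\diag(\sigma_1^2,\dots,\sigma_Q^2)$.

\subsection{Ridge Regression Prediction Models}

Let $\Xt_k\in\mathbb R^{N_k\times M}$ be a fixed basis expansion of $\bm X_k$.
Let $\bm I_M^-$ be $\bm I_M$, with its first diagonal entry changed to $0$ if
the model has an intercept. Fix penalties $\lambda,\lambda_k\ge0$ and weights
$w_k$ that sum to one, and put
\[
\Rt=\sum_{k=1}^K\Xt_k^T\Xt_k+\lambda\bm I_M^-,\qquad
\Rt_k=\Xt_k^T\Xt_k+\lambda_k\bm I_M^- .
\]
These symmetric matrices are taken to be invertible, as is needed to define the
estimators
\[
\hat{\bm\beta}_{merge}=\Rt^{-1}\sum_{k=1}^K\Xt_k^T\bm Y_k,\qquad
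\hat{\bm\beta}_{ens}=\sum_{k=1}^Kw_k\Rt_k^{-1}\Xt_k^T\bm Y_k .
\]
The predictions for the test study are therefore
$\Xt_0\hat{\bm\beta}_{merge}=\sum_{k=1}^K\bm S_k\bm Y_k$ and
$\Xt_0\hat{\bm\beta}_{ens}=\sum_{k=1}^K\bm T_k\bm Y_k$, where
\begin{equation}\label{ST}
\bm S_k=\Xt_0\Rt^{-1}\Xt_k^T,\qquad \bm T_k=w_k\Xt_0\Rt_k^{-1}\Xt_k^T .
\end{equation}

\subsection{Performance Metric}

The excess loss from merging and its mean are
\[
L=\|\Xt_0\hat{\bm\beta}_{merge}-\bm Y_0\|^2
 -\|\Xt_0\hat{\bm\beta}_{ens}-\bm Y_0\|^2,\qquad \Delta=E[L],
\]
where the expectation is over both training and test outcomes. In mean squared
prediction error, ensembling is at least as good as merging when $\Delta\ge0$,
and merging is at least as good as ensembling when $\Delta\le0$.

\section{Results}

\subsection{Overview}

Theorems~\ref{thm1} and~\ref{thm2} are the results of \citet{guan2019} for
equal and unequal variances. Proposition~\ref{prop} and Corollary~\ref{cor} are
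complements and play no part in their proof.

Suppose the diagonal of $\bm G$ takes the distinct values
$\sigma_{(1)}^2,\dots,\sigma_{(D)}^2$ with multiplicities $J_1,\dots,J_D$. The
statements involve the following quantities:
\begin{align}
\bmer&=\sum_{k=1}^K\bm S_k\bm f(\bm X_k)-\bm f(\bm X_0), &
\bens&=\sum_{k=1}^K\bm T_k\bm f(\bm X_k)-\bm f(\bm X_0),\label{def1}\\
\bm B_k&=\bm S_k^T\bm S_k-\bm T_k^T\bm T_k, &
\bm H&=\sum_{k=1}^K\bm Z_k^T\bm B_k\bm Z_k,\label{def2}\\
c&=\|\bens\|^2-\|\bmer\|^2-\sigma_\epsilon^2\sum_{k=1}^K\tr(\bm B_k), &
\alpha_d&=\frac1{J_d}\sum_{j:\,\sigma_j^2=\sigma_{(d)}^2}(\bm H)_{jj}.
\label{def3}
\end{align}
These only abbreviate the original expressions. By \eqref{ST}, $\bm B_k$ is the
matrix $\tilde{\bm C}_k-w_k^2\tilde{\bm A}_k$ of \citet{guan2019}, where
\[
\tilde{\bm C}_k=\Xt_k\Rt^{-1}\Xt_0^T\Xt_0\Rt^{-1}\Xt_k^T,\qquad
\tilde{\bm A}_k=\Xt_k\Rt_k^{-1}\Xt_0^T\Xt_0\Rt_k^{-1}\Xt_k^T ,
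\]
and $c$ is the common numerator of their thresholds. They state the hypotheses
of Theorem~\ref{thm2} in terms of $J_d\alpha_d$, which has the same sign as
$\alpha_d$.

\subsection{Main Results: Ridge Regression}

\begin{theorem}[\citealp{guan2019}]\label{thm1}
Suppose $\sigma_1^2=\dots=\sigma_Q^2$ and $\tr(\bm H)>0$. Define
\[
\tau=\frac QP\times\frac{c}{\tr(\bm H)} .
\]
Then $\Delta\ge0$ if and only if $\sbar\ge\tau$.
\end{theorem}

\begin{theorem}[\citealp{guan2019}]\label{thm2}
Let $\sigma_1^2,\dots,\sigma_Q^2\ge0$ be arbitrary.
\begin{enumerate}
\item Suppose $\max_d\alpha_d>0$ and define $\tau_1=c/(P\max_d\alpha_d)$.
Then $\sbar\le\tau_1$ implies $\Delta\le0$.
\item Suppose $\min_d\alpha_d>0$ and define $\tau_2=c/(P\min_d\alpha_d)$.
Then $\sbar\ge\tau_2$ implies $\Delta\ge0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~A.1. The proof never uses the particular
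form of $\bm S_k$ and $\bm T_k$, and a change of coordinates removes the
restriction to diagonal $\bm G$ (Appendix~A.2).

\begin{proposition}\label{prop}
Let the two predictions be $\sum_k\bm S_k\bm Y_k$ and $\sum_k\bm T_k\bm Y_k$
for arbitrary fixed matrices $\bm S_k,\bm T_k\in\mathbb R^{N_0\times N_k}$, and
keep Definitions \eqref{def1}--\eqref{def3}. Then Theorems~\ref{thm1}
and~\ref{thm2} still hold. If, in addition, random effects within a study are
allowed to be correlated, with any common covariance matrix $\bm G$, then
$\Delta=\tr(\bm G\bm H)-c$.
\end{proposition}

The first assertion includes boosting with linear learners and a fixed number
of iterations, for which it is due to \citet{shyr2022}. The second applies to
the correlated settings that \citet{guan2019} examined by simulation.

\subsection{Special Case: Least Squares}

For least squares with equal weights, \citet{guan2019} appeal to Jensen's
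operator inequality for the existence of a positive transition point. This step
can also be made elementary, because $c$ and $\bm H$ are sums of squares
(Appendix~A.3).

\begin{corollary}\label{cor}
Suppose $\lambda=\lambda_k=0$ and $w_k=1/K$. Suppose that in every study
$\Xt_k=\bm X_k$, $\bm f(\bm X_k)=\bm X_k\bm\beta$ and $\bm Z_k=\bm X_k\bm U$,
where $\bm U$ selects $Q$ of the $P$ columns. Put $\bm F_k=\bm S_k-\bm T_k$.
Then
\[
c=\sigma_\epsilon^2\sum_{k=1}^K\|\bm F_k\|^2,\qquad
\bm H=\sum_{k=1}^K(\bm F_k\bm Z_k)^T(\bm F_k\bm Z_k).
\]
If $\bm X_0$ has full column rank, then $\tr(\bm H)>0$ exactly when
$\bm X_1^T\bm Z_1,\dots,\bm X_K^T\bm Z_K$ are not all equal. In that case
$\tau>0$ whenever $\sigma_\epsilon^2>0$.
\end{corollary}

The signs themselves are known. The inequality $c\ge0$ is an instance of the
Gauss--Markov theorem, and \citet[Proposition~3]{pesaran2026} give a
large-sample counterpart of the semidefiniteness of $\bm H$.

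\subsection{Interpretation}

A unit of variance in the $j$th random effect costs merging $(\bm H)_{jj}$ more
than it costs ensembling, while $c$ is the advantage of merging when there are
no random effects. The summary $\sbar$ fixes the total variance but not its
division among the $D$ groups. The threshold $\tau_1$ assigns all of the
variance to the group least favorable to merging, and $\tau_2$ assigns it to
the most favorable group. Noise in the test study shifts both vectors of
prediction errors by the same amount, and it drops out of the comparison.

\section{Discussion}

The proof of \citet{guan2019} and ours both pass through the fact that $\Delta$
is affine in the variances, which is Equation~\eqref{key} below. The last step,
bounding a weighted average by its extreme terms, is theirs. Nearly all of
their argument is spent in reaching that equation, and this is the part that we
replace. They compute four covariance matrices, for the outcomes and for the
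study-specific, ensemble and merged predictions. They then apply the
bias--variance decomposition twice, and use cyclic invariance of the trace to
extract $\bm G$ from the middle of the matrix products and to recover
$\tilde{\bm A}_k$ and $\tilde{\bm C}_k$. None of these steps occurs here. One
quadratic in one variable accounts for the biases, the random effects and the
residual errors together.

The principle we use is classical. Equation~\eqref{mean} is the uncorrelated
case of the formula for the mean of a quadratic form
\citep[Chapter~1]{seber2003}, which also underlies the bias--variance
decomposition, and perturbing one input at a time is the usual method of error
propagation. Our contribution is to apply it to the loss difference as a
function of the noise variables, where it needs no matrix calculation.

As in the original theorem, the weights and penalties must be fixed in advance.
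If they are tuned on the training outcomes, then $L$ is in general not a
quadratic polynomial and the argument does not apply.

\section*{Appendix A: Calculations and Proofs}

\subsection*{A.1\quad Proof of Theorems~\ref{thm1} and~\ref{thm2}}

Both vectors of prediction errors are affine in the noise variables, so $L$ is
a polynomial of degree at most two in those variables. By \eqref{noise}, its
linear and mixed terms have mean zero. Hence
\begin{equation}\label{mean}
\Delta=(\text{constant term of }L)
 +\sum_{\xi}\var(\xi)\times(\text{coefficient of }\xi^2\text{ in }L).
\end{equation}

To read off these coefficients, set every noise variable to zero except one,
$\xi$. By \eqref{model}, it adds $\xi\bm u$ to a single outcome vector
$\bm Y_k$, where $\bm u$ is column $j$ of $\bm Z_k$ if $\xi=\gamma_{jk}$ and
column $i$ of $\bm I_{N_k}$ if $\xi=\epsilon_{ik}$. Then
\[
L=\begin{cases}
\|\bmer+\xi\bm S_k\bm u\|^2-\|\bens+\xi\bm T_k\bm u\|^2 & \text{if }k\ge1,\\[2pt]
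\|\bmer-\xi\bm u\|^2-\|\bens-\xi\bm u\|^2 & \text{if }k=0.
\end{cases}
\]
The constant term is $\|\bmer\|^2-\|\bens\|^2$. The coefficient of $\xi^2$ is
zero if $k=0$. If $k\ge1$ it is
$\|\bm S_k\bm u\|^2-\|\bm T_k\bm u\|^2=\bm u^T\bm B_k\bm u$, that is,
$(\bm Z_k^T\bm B_k\bm Z_k)_{jj}$ for $\gamma_{jk}$ and $(\bm B_k)_{ii}$ for
$\epsilon_{ik}$. So in \eqref{mean} the constant term and the residual errors
together contribute $-c$, and
\begin{equation}\label{key}
\Delta=\sum_{j=1}^Q\sigma_j^2(\bm H)_{jj}-c
      =\sum_{d=1}^DJ_d\sigma_{(d)}^2\,\alpha_d-c .
\end{equation}

The weights $J_d\sigma_{(d)}^2$ are non-negative and sum to $P\sbar$, so
\[
P\sbar\min_d\alpha_d-c\;\le\;\Delta\;\le\;P\sbar\max_d\alpha_d-c .
\]
If $\max_d\alpha_d>0$, the upper bound has the sign of $\sbar-\tau_1$. If
$\min_d\alpha_d>0$, the lower bound has the sign of $\sbar-\tau_2$. This proves
Theorem~\ref{thm2}. In Theorem~\ref{thm1} we have $D=1$ and
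$\alpha_1=\tr(\bm H)/Q>0$, so the two bounds coincide and $\Delta$ has the sign
of $\sbar-\tau$. \qed

\subsection*{A.2\quad Proof of Proposition~\ref{prop}}

Appendix~A.1 does not use \eqref{ST}, which proves the first assertion. For the
second, write $\bm G=\sum_{j=1}^Q g_j\bm v_j\bm v_j^T$ with
$\bm v_1,\dots,\bm v_Q$ orthonormal, and take $\bm v_j^T\bm\gamma_k$ as a noise
variable in place of $\gamma_{jk}$. Then \eqref{noise} holds. The new variable
has variance $g_j$ and enters $\bm Y_k$ in the direction
$\bm u=\bm Z_k\bm v_j$. Equation~\eqref{mean} now gives
$\Delta=\sum_jg_j\bm v_j^T\bm H\bm v_j-c=\tr(\bm G\bm H)-c$. \qed

\subsection*{A.3\quad Proof of Corollary~\ref{cor}}

All sums run over the training studies. Put $\bm R=\sum_k\bm X_k^T\bm X_k$. By
\eqref{ST},
\begin{equation}\label{ls}
\sum_k\bm S_k\bm X_k=\bm X_0,\qquad \bm T_k\bm X_k=\bm X_0/K .
\end{equation}
Thus both biases vanish and $\sum_k\bm F_k\bm X_k=\bm 0$. Since
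$\bm S_k^T=\bm X_k\bm R^{-1}\bm X_0^T$, it follows that
$\sum_k\bm F_k\bm S_k^T=\bm 0$. Expanding $\bm T_k=\bm S_k-\bm F_k$ therefore
gives
\[
c=\sigma_\epsilon^2\sum_k\bigl(\|\bm T_k\|^2-\|\bm S_k\|^2\bigr)
 =\sigma_\epsilon^2\sum_k\|\bm F_k\|^2 .
\]
Next, \eqref{ls} shows that $\bm T_k\bm Z_k$ equals $\bm V=\bm X_0\bm U/K$ for
every $k$, and that $\sum_k\bm F_k\bm Z_k=\bm 0$. Hence
\[
\bm H=\sum_k\bigl\{(\bm V+\bm F_k\bm Z_k)^T(\bm V+\bm F_k\bm Z_k)
      -\bm V^T\bm V\bigr\}
     =\sum_k(\bm F_k\bm Z_k)^T(\bm F_k\bm Z_k).
\]
Finally,
\[
\bm F_k\bm Z_k=\bm X_0\bm R^{-1}
 \Bigl(\bm X_k^T\bm Z_k-\frac1K\sum_l\bm X_l^T\bm Z_l\Bigr).
\]
When $\bm X_0$ has full column rank, these matrices all vanish exactly when the
$\bm X_k^T\bm Z_k$ are all equal. Otherwise $\tr(\bm H)>0$ and some
$\bm F_k\ne\bm 0$, so $\sigma_\epsilon^2>0$ gives $c>0$ and $\tau>0$. \qed

\end{document}
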